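# A Second-Moment Proof of the DiffRed Stress Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The *DiffRed* algorithm of Shukla, Gupta and Dutta keeps $k_1$ principal components of a dataset and compresses the remainder with $k_2$ Gaussian vectors. Their main theorem states that, with probability at least $1/2$, the embedding has *Stress* $O(\sqrt{(1-p)/k_2})$, where $p$ is the share of the variance in the retained components. We prove this with constant $2$, using only a difference of squares, the variance of a squared Gaussian, and Markov's inequality. The original proof needs an auxiliary inequality and a theorem of Bartal, Fandina and Neiman, and ours needs neither. For completeness, we also give a direct proof of the companion bound on the *M1* distortion. In a separate argument, we show that the *Stress* bound survives choosing the best of any number of random maps by *M1*, a case that the original proof does not cover.

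## 1 Introduction

Dimensionality reduction replaces points in $\mathbb R^D$ by points in a much smaller space $\mathbb R^d$ with nearly the same geometry. Two measures of the error concern us here. *M1* is the relative change in total variance. *Stress* [7] is the normalized root-mean-square error in the pairwise distances.

PCA is exact along the leading directions of the data and discards all the others. A Gaussian random map treats all directions alike and has *Stress* $O(1/\sqrt d)$ [3]. Shukla, Gupta and Dutta [14] combine the two methods in *DiffRed*, with $d=k_1+k_2$. Their main result [14, Theorem 7] bounds its *Stress* by $O(\sqrt{(1-p)/k_2})$.

Their proof, the only one we know of, has three stages. It first establishes the inequality
$$\left(\sqrt{a^2+b^2}-\sqrt{a^2+c^2}\right)^2\le (b-c)^2 .$$
It then uses this to compare the *Stress* of the data with that of a second point set, the residuals. Finally, it applies the theorem of [3] on the $q$-norm stress of random maps, which supplies all of the probability in the argument.

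We work with squared lengths instead. The principal components then cancel exactly, and the remaining error has a known variance. One division returns us to lengths. No reduction to pure random maps takes place, and the general theorem costs no more than its special case $k_1=0$.

This paper contains the following:

- A self-contained proof of the *Stress* bound in a few lines (Theorem 3). The constant is $2$, whereas the estimate quoted in [14] gives $6.2\sqrt2$.
- A direct proof of the *M1* bound by a standard Chernoff computation (Theorem 1). The bound printed in [14] needs a correction for large deviations, which we supply.
- An extension of the *Stress* bound to Monte Carlo selection by *M1*, with a constant independent of the number of draws (Theorem 4). This extension is the only place where we rely on cited theorems.

## 2 Related Work

Bartal, Fandina and Neiman [3] analyzed Gaussian maps under a family of average distortion measures that includes *Stress*. Lower bounds appear there and in [4]. Their results cover higher moments, which the theorem of [14] does not need and which we do not reprove.

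Treating a dominant subspace exactly and paying variance only on the residual is the idea behind the Hutch++ trace estimator [10]. Sobczyk and Luisier [15] applied it to squared lengths and distances, and identity (1) below is the same cancellation. Second-moment analysis of squared lengths is familiar from Alon, Matias and Szegedy [2]. Passing from a squared norm to a norm through $|u-1|\le|u^2-1|$, for $u\ge0$, is a textbook device [16, Section 3.1]. Our observation is that these ingredients, applied to the whole embedding, already give the *Stress* theorem.

Bounding *M1* amounts to Gaussian trace estimation for the Gram matrix of the residual. Tail bounds for that problem in terms of stable rank are due to Roosta-Khorasani and Ascher [11, Theorem 3]; see also [5, Remark 8]. In place of the Hanson–Wright inequality used in [14], we follow the classical computation for weighted chi-square sums [8, Lemma 1], and we claim no novelty for it.

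## 3 Problem Formulation

We use the notation of [14]. All vector norms are Euclidean.

**Definition 1 (Data and Embedding Matrices).** A data matrix is a nonzero $A\in\mathbb R^{n\times D}$ whose rows $\mathbf x_1^\top,\dots,\mathbf x_n^\top$ are centered, meaning $\sum_i\mathbf x_i=0$. An embedding matrix $\tilde A\in\mathbb R^{n\times d}$ has their images $\tilde{\mathbf x}_i^\top$ as rows.

Centering is also a standing assumption in [14]. We need no other normalization. Write $A=\sum_{l=1}^r\sigma_l\mathbf u_l\mathbf v_l^\top$ for the singular value decomposition, with $\sigma_1\ge\dots\ge\sigma_r>0$.

**Definition 2 (Stable Rank).** For a nonzero matrix $B$, let $\rho(B)=\|B\|_F^2/\|B\|_{\rm op}^2$.

**Definition 3 (M1 Distortion).** $\Lambda_{M1}=\big|1-\|\tilde A\|_F^2/\|A\|_F^2\big|$.

**Definition 4 (Stress).** With $\mathbf d_{ij}=\mathbf x_i-\mathbf x_j$ and $\tilde{\mathbf d}_{ij}=\tilde{\mathbf x}_i-\tilde{\mathbf x}_j$, let
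$$\Lambda_S=\left(\frac{\sum_{i,j}(\|\tilde{\mathbf d}_{ij}\|-\|\mathbf d_{ij}\|)^2}{\sum_{i,j}\|\mathbf d_{ij}\|^2}\right)^{1/2}.$$

**Definition 5 (Residual and $p$).** The residual matrix is $A^*=\sum_{l>k_1}\sigma_l\mathbf u_l\mathbf v_l^\top$, and $p$ is defined by $1-p=\|A^*\|_F^2/\|A\|_F^2$.

We assume $0\le k_1<r$ and $k_2\ge1$. If $k_1\ge r$, the embedding below has no distortion. If $k_2=0$, the bounds are vacuous.

## 4 *DiffRed* Algorithm and Its Analysis

> **Algorithm 1 (*DiffRed* [14]).** Input: $A,k_1,k_2$.
> 1. Compute $V_{k_1}=[\mathbf v_1|\cdots|\mathbf v_{k_1}]$ and $A^*$.
> 2. Draw $G\in\mathbb R^{D\times k_2}$ with independent $\mathcal N(0,1/k_2)$ entries.
> 3. Return $\tilde A=[AV_{k_1}\,|\,A^*G]$.
>
> *Monte Carlo version:* make $\eta$ independent draws in step 2 and keep the one with the least $\Lambda_{M1}$.

The two theorems of [14] are proved there for a single Gaussian $G$, and repeated draws are left to corollaries. We separate the two cases in the same way.

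For $\mathbf x\in\mathbb R^D$, let $\mathbf y$ be its component orthogonal to $\mathbf v_1,\dots,\mathbf v_{k_1}$. The rows of $A^*$ are then the $\mathbf y_i^\top$, and the algorithm applies the linear map $\mathbf x\mapsto\tilde{\mathbf x}=(V_{k_1}^\top\mathbf x,\,G^\top\mathbf y)$. By Pythagoras,
$$\|\tilde{\mathbf x}\|^2-\|\mathbf x\|^2=\|G^\top\mathbf y\|^2-\|\mathbf y\|^2. \tag{1}$$

Applying (1) to the points gives the *M1* bound, and applying it to their differences gives the *Stress* bound. The two proofs are independent of each other. Identity (1) also shows that ranking the draws by the *M1* of the residual, as in [14], is the same as ranking them by $\Lambda_{M1}$.

**Theorem 1 (M1 Distortion Bound).** Let $\varepsilon>0$ and $\delta=\varepsilon/(1-p)$. The output of Algorithm 1 satisfies
$$\mathbb P[\Lambda_{M1}\ge\varepsilon]\le 2\exp\left(-\tfrac18\,k_2\,\rho(A^*)\min\{\delta,\delta^2\}\right).$$

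The proof is in Section A of the supplementary material. For $\varepsilon\le1-p$, this is [14, Theorem 2] with $c_1=1/8$. That is the range covered by the argument in [14], and Section 5 shows that a restriction is necessary. Setting $k_1=0$ gives the bound for a pure random map. Independence of the draws gives the following.

**Corollary 2 (M1 Distortion, Monte Carlo Version).** With $\eta$ draws, $\mathbb P[\Lambda_{M1}\ge\varepsilon]$ is at most the $\eta$-th power of the bound in Theorem 1.

We now prove the main theorem.

**Theorem 3 (Stress Bound).** The output of Algorithm 1 satisfies $\mathbb E[\Lambda_S^2]\le2(1-p)/k_2$. In particular, with probability at least $1/2$,
$$\Lambda_S\le2\sqrt{\frac{1-p}{k_2}}.$$

**Proof.** Fix $\mathbf x\neq0$. The $k_2$ coordinates of $G^\top\mathbf y$ are independent $\mathcal N(0,\|\mathbf y\|^2/k_2)$ variables, so $\|G^\top\mathbf y\|^2$ has mean $\|\mathbf y\|^2$ and variance $2\|\mathbf y\|^4/k_2$. By (1) and $\|\mathbf y\|\le\|\mathbf x\|$,
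$$\mathbb E\big[(\|\tilde{\mathbf x}\|-\|\mathbf x\|)^2\big]
=\mathbb E\left[\frac{(\|G^\top\mathbf y\|^2-\|\mathbf y\|^2)^2}{(\|\tilde{\mathbf x}\|+\|\mathbf x\|)^2}\right]
\le\frac{2\|\mathbf y\|^4}{k_2\|\mathbf x\|^2}
\le\frac{2\|\mathbf y\|^2}{k_2}. \tag{2}$$
Sum this over $\mathbf x=\mathbf d_{ij}$, noting that pairs with $\mathbf d_{ij}=0$ contribute nothing. The $\mathbf x_i$ and the $\mathbf y_i$ are centered, so the cross terms vanish when we expand the squares:
$$\mathbb E[\Lambda_S^2]\le\frac2{k_2}\cdot\frac{\sum_{i,j}\|\mathbf y_i-\mathbf y_j\|^2}{\sum_{i,j}\|\mathbf x_i-\mathbf x_j\|^2}
=\frac2{k_2}\cdot\frac{2n\|A^*\|_F^2}{2n\|A\|_F^2}=\frac{2(1-p)}{k_2}.$$
Markov's inequality gives the second claim. ∎

A draw selected by *M1* is no longer Gaussian. Its squared *Stress* is at most the sum over all draws, so Theorem 3 immediately gives $\mathbb E[\Lambda_S^2]\le2\eta(1-p)/k_2$. This has the claimed order for every fixed $\eta$. The next result, proved in Section B, removes the dependence on $\eta$.

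**Theorem 4 (Stress Bound, Monte Carlo Version).** For every $\eta\ge1$, the Monte Carlo version satisfies $\mathbb E[\Lambda_S^2]\le2e(1-p)/k_2$. In particular, $\Lambda_S\le2\sqrt{e(1-p)/k_2}$ with probability at least $1/2$.

## 5 Discussion

**Other random maps.** The proof of Theorem 3 uses only the mean and variance of $\|G^\top\mathbf y\|^2$. For independent uniform entries $\pm1/\sqrt{k_2}$, as in [1], the mean is unchanged and the variance is $2(\|\mathbf y\|^4-\sum_a y_a^4)/k_2$. The theorem therefore holds for these maps too.

**The range of $\varepsilon$.** Theorem 2 of [14] is printed with $\delta^2$ in the exponent and no restriction on $\varepsilon$, although the lemma it invokes requires $\delta\le1$. The unrestricted statement is false. Take the four points $(\pm\sqrt p,\pm\sqrt{1-p})$ with $1/2<p<1$, and let $k_1=k_2=1$. Then $\rho(A^*)=1$ and $\Lambda_{M1}=(1-p)|\xi^2-1|$ for a standard normal $\xi$. Fix $\varepsilon=1/2$ and let $p\to1$, so that $\delta\to\infty$. Then
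$$\mathbb P[\Lambda_{M1}\ge\varepsilon]=\mathbb P[\xi^2\ge1+\delta]=e^{-(1/2+o(1))\delta},$$
which eventually exceeds $2e^{-c_1\delta^2}$ for any $c_1>0$.

**Effect of Monte Carlo iterations.** Corollary 8 of [14] asserts that $\eta$ draws reduce the failure probability for *Stress* to $2^{-\eta}$. This follows from Theorem 3 if one keeps the draw with the least *Stress*. It is false if one keeps the draw with the least *M1*.

To see this, take the points $\pm\mathbf e_1,\pm\mathbf e_2\in\mathbb R^D$ with $k_1=0$, and put $X_l=\|G^\top\mathbf e_l\|^2$. The selection depends only on $X_1+X_2$. Since $X_1,X_2$ are i.i.d. gamma variables, their sum is independent of their ratio. The selected draw thus has $X_1\ge4X_2$ with a positive probability that does not depend on $\eta$. On this event, $(\sqrt{X_1}-1)-2(\sqrt{X_2}-1)\ge1$. Counting only the two antipodal pairs and using Cauchy–Schwarz,
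$$\Lambda_S^2\ge\tfrac14\left[(\sqrt{X_1}-1)^2+(\sqrt{X_2}-1)^2\right]\ge\tfrac1{20}.$$
So for any constant $C$ and any $k_2>20C^2$, the probability that $\Lambda_S>C/\sqrt{k_2}$ does not tend to zero as $\eta\to\infty$.

## 6 Conclusion

The *Stress* guarantee of *DiffRed* reduces to one variance computation. The error in a squared distance depends only on the residual, and dividing by the original distance turns it into a bound on the error in the distance itself. The argument gives a smaller constant than the original proof and applies to any random map with the same second-moment bound.

# Supplementary Material

## A Proof of Theorem 1

For $k_1<l\le r$, put $\mathbf g_l=G^\top\mathbf v_l$ and $w_l=\sigma_l^2/\sigma_{k_1+1}^2$. Then $0<w_l\le1$ and $\sum_lw_l=\rho(A^*)$. Since the $\mathbf v_l$ are orthonormal, the coordinates $\xi_{lc}$ of the vectors $\sqrt{k_2}\,\mathbf g_l$ are independent standard normals. Let
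$$N=k_2\,\rho(A^*),\qquad Q=\sum_{l,c}w_l(\xi_{lc}^2-1).$$
Summing (1) over the points and using $\|A^*G\|_F^2=\sum_l\sigma_l^2\|\mathbf g_l\|^2$ gives
$$\Lambda_{M1}=(1-p)\,|Q|/N. \tag{3}$$
For a standard normal $\xi$ and $|u|\le1/4$,
$$\ln\mathbb E\,e^{u(\xi^2-1)}=-u-\tfrac12\ln(1-2u)=\sum_{j\ge2}\frac{(2u)^j}{2j}\le\frac{u^2}{1-2|u|}\le2u^2.$$
By independence and $w_l^2\le w_l$, we get $\mathbb E\,e^{\pm tQ}\le e^{2t^2N}$ for $0\le t\le1/4$. Markov's inequality with $t=\min\{\delta,1\}/4$ now yields
$$\mathbb P[\Lambda_{M1}\ge\varepsilon]=\mathbb P[|Q|\ge\delta N]\le2e^{Nt(2t-\delta)}\le2e^{-Nt\delta/2}=2e^{-N\min\{\delta,\delta^2\}/8}.\qquad∎$$

## B Proof of Theorem 4

We use two published facts. Let $W_1,\dots,W_b$ be independent real random variables with log-concave densities, and let $T$ be their sum.

- **Efron's theorem** ([6]; see [13, Theorem 3.3]). If $\phi$ is nondecreasing in every argument and $\phi(W)$ is integrable, then $\mathbb E[\phi(W)\mid T=t]$ is nondecreasing in $t$.
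- **Grünbaum's inequality** (in the form of [9]). A real random variable with a log-concave density lies on each side of its mean with probability at least $1/e$. This applies to $T$, because convolution preserves log-concavity [12].

By Theorem 3, we may assume $\eta\ge2$. Keep the notation of Section A and put $X_l=\|\mathbf g_l\|^2$ and $X=(X_l)_l$. By (3), the algorithm keeps the draw with the least $|Q|$.

**The case $k_2\ge2$.** The variables $W_l=k_2w_lX_l$ are positive multiples of independent $\chi^2_{k_2}$ variables, so they have log-concave densities. Also, $Q=T-\mathbb ET$.

Let $s>0$, and let $\phi=\phi(X)\ge0$ be integrable and nondecreasing in every argument. Then
$$\mathbb E\big[\phi\,\big|\,|Q|<s\big]\le\mathbb E[\phi\mid Q>-s]\le\frac{\mathbb E\phi}{\mathbb P[Q>-s]}\le e\,\mathbb E\phi. \tag{4}$$
The first step holds because, by Efron's theorem, the mean of $\phi$ on $\{Q\ge s\}$ is at least its mean on $\{|Q|<s\}$. The last step is Grünbaum's inequality. If $\phi$ is nonincreasing in every argument, the same bound follows by using the event $\{Q<s\}$.

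Fix a pair of points and write $\mathbf y=\mathbf y_i-\mathbf y_j=\sum_{l>k_1}a_l\mathbf v_l$. With $L=\sum_la_l^2(X_l-1)$, the numerator in (2) is
$$F=\Big(L+2\sum_{l<m}a_la_m\langle\mathbf g_l,\mathbf g_m\rangle\Big)^2.$$
Given $X$, the directions of the $\mathbf g_l$ are independent and uniform. The inner products are therefore conditionally centered and uncorrelated, with variances $X_lX_m/k_2$. Hence
$$\mathbb E[F\mid X]=\max\{L,0\}^2+\max\{-L,0\}^2+\frac4{k_2}\sum_{l<m}a_l^2a_m^2X_lX_m.$$
All three terms are nonnegative. The first and third are nondecreasing in $X$, and the second is nonincreasing. Since $Q$ is a function of $X$, applying (4) to each term gives
$$\mathbb E\big[F\,\mathbf 1_{\{|Q|<s\}}\big]\le e\,\mathbb E[F]\;\mathbb P[|Q|<s]. \tag{5}$$

Ties have probability zero, so draw $h$ is kept exactly when $|Q^{(h)}|<\min_{h'\ne h}|Q^{(h')}|$. This threshold is almost surely positive and is independent of draw $h$. Conditioning on it, applying (5), and summing over $h$, we obtain
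$$\mathbb E[F^{\rm kept}]\le e\,\mathbb E[F]\sum_h\mathbb P[\text{draw } h\text{ is kept}]=\frac{2e\|\mathbf y\|^4}{k_2}.$$
The proof of Theorem 3 now applies with $2e$ in place of $2$.

**The case $k_2=1$.** For any $G$, identity (1) gives
$$(\|\tilde{\mathbf x}\|-\|\mathbf x\|)^2\le\big|\|\tilde{\mathbf x}\|^2-\|\mathbf x\|^2\big|\le\|G^\top\mathbf y\|^2+\|\mathbf y\|^2.$$
The points $G^\top\mathbf y_i$ are also centered, so summing over pairs gives
$$\Lambda_S^2\le\frac{\|A^*G\|_F^2+\|A^*\|_F^2}{\|A\|_F^2}\le2(1-p)+\Lambda_{M1}.$$
The kept value of $\Lambda_{M1}$ is at most that of the first draw. For the first draw, $\Lambda_{M1}$ is at most the middle expression above, whose mean is $2(1-p)$. Thus $\mathbb E[\Lambda_S^2]\le4(1-p)\le2e(1-p)$.

In both cases, Markov's inequality gives the probability statement. ∎
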